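# Damped coordinate descent with sampling and sketching for non-convex regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Lin, Hou and Zhang showed that damped proximal coordinate descent finds an $\epsilon$-stationary point, in the maximum norm, of a linear model with a decomposable non-convex regularizer in $O(N/\epsilon^2)$ time, where $N$ is the number of non-zero data entries. We reduce the factor that multiplies $\epsilon^{-2}$. The loss must have a Lipschitz derivative but need not be convex. For every lower semicontinuous decomposable regularizer that is bounded below and has a computable scalar proximal map, we obtain expected time $O(N+\rho\sqrt{\log N}\,L\Delta/\epsilon^2)$. Here $L$ is the coordinate smoothness constant of the loss, $\Delta$ is the initial objective gap, and $\rho$ is the Euclidean norm of the vector counting the non-zeros of each sample. Thus $\rho=p\sqrt n$ for dense $n\times p$ data, and $\rho=O(\sqrt N)$ for samples of bounded sparsity. If the regularizer also has an $O(L)$-Lipschitz derivative and no sample is more than a constant factor denser than average, we obtain expected time $\tilde O(N+N^{2/3}L\Delta/\epsilon^2)$. The output is always stationary to the requested precision.

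**Keywords:** Non-convex regularization; Coordinate descent; Variance reduction; Sketching

## 1. Introduction

Non-convex penalties such as $\ell_0$, $\ell_q$, SCAD, MCP and the log-sum penalty are used in machine learning to obtain sparse models with little bias. Global minimization is usually out of reach, so training aims at an approximately stationary point. Three properties are desirable in a training algorithm:

1. It accepts non-smooth and discontinuous regularizers, as well as non-convex losses.
2. It stops at an approximately stationary point from every initial solution.
3. It is cheap on large data. Ideally, higher precision should not require proportionally more passes over the data.

Our contribution concerns the third property. We study the model

$$\min_{\theta\in\mathbb R^p}\ \mathcal F(\theta)=\frac1n\sum_{j=1}^n l(x_j^T\theta,y_j)+\sum_{i=1}^p r(|\theta_i|). \tag{1}$$

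We make the following assumptions throughout. Each $l(\cdot,y_j)$ has a $\beta$-Lipschitz derivative, with $\beta>0$. The function $r(|\cdot|)$ is lower semicontinuous and bounded below. The gap $\Delta=\mathcal F(\theta^0)-\inf\mathcal F$ at the initial solution is finite. No convexity is assumed.

Let $d_j$ be the number of non-zeros of $x_j$, and put

$$N=\sum_j d_j,\qquad d=\max_j d_j,\qquad \rho=\Big(\sum_j d_j^2\Big)^{1/2},\qquad L=\max_i\frac\beta n\sum_j x_{ji}^2 .$$

Note that $\rho\le\sqrt{Nd}$. The data matrix has no zero row or column, and $N\ge2$. We count unit time for a real arithmetic operation (including floor and logarithm), a uniform random draw, an evaluation of $l$, $l'$ or $r$, and a scalar proximal step.

A point is *$\epsilon$-stationary* if its Fréchet subdifferential $\hat\partial\mathcal F$ contains a vector of maximum norm less than $\epsilon$. For differentiable $\mathcal F$, this means $\|\nabla\mathcal F\|_\infty<\epsilon$.

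Coordinate descent methods are the natural tool for this criterion. The Damping Proximal Coordinate Descent (DPCD) of Pan et al. [16] is globally convergent and needs $O(N/\epsilon^2)$ time, with problem-dependent constants suppressed. On smooth problems, the standard analyses of random and greedy coordinate descent also charge $O(N)$ time for each decrease of order $\epsilon^2/L$. Greedy selection can be made cheaper for special sparsity patterns [15], by nearest-neighbor search [11,13], or by maintaining gradient bounds [17]. To our knowledge, these techniques do not give a better worst-case bound for (1).

Variance reduction methods use the recursive estimators SARAH and SPIDER [14,12]. For non-convex non-smooth regularizers, Xu, Jin and Yang [20] need $O(n+\sqrt n\,L'\Delta/\epsilon^2)$ sample gradients. Their criterion is the stronger Euclidean one, but their constant $L'=\beta\max_j\|x_j\|_2^2$ equals $pL$ on dense $\pm1$ data. Cai et al. [4] combine variance reduction with cyclic updates for convex regularizers. Xie, Bi and Liu [19] develop it in the $\ell_1/\ell_\infty$ geometry for stochastic problems over convex sets.

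Sublinear methods sample the data matrix itself. Running times in which $N$ appears only in an additive term or with a reduced exponent are known for linear classification and matrix games [9,5,6]. Their analyses rely on convex–concave structure, which (1) lacks.

We prove the following.

**Theorem 1.** *For every initial solution and every $\epsilon>0$, the algorithms of Section 2 stop with probability one. Their output $\hat\theta$ is $\epsilon$-stationary, satisfies $\mathcal F(\hat\theta)\le\mathcal F(\theta^0)$, and obeys*

$$\mathcal F(\hat\theta+h)\ge\mathcal F(\hat\theta)-\epsilon\|h\|_1-L\|h\|_1^2\qquad\text{for all }h\in\mathbb R^p. \tag{2}$$

*(a) Under the standing assumptions, the expected time is*

$$O\Big(N+\min\{N,\ \rho\sqrt{\log N}\}\,\frac{L\Delta}{\epsilon^2}\Big).$$

*(b) Suppose also that $t\mapsto r(|t|)$ has a $\mu$-Lipschitz derivative, and let $K=1+\mu/L$. Then one can achieve expected time*

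$$O\Big(\Big(N+\min\{(KNnd)^{1/3},\ (KNn)^{1/2}\}\,\frac{L\Delta}{\epsilon^2}\Big)\log^3N\Big).$$

Table 1 compares the bounds. Part (a) covers all the penalties named above. For $\ell_0$, inequality (2) is stronger than subdifferential stationarity.

Part (b) applies to smooth penalties such as the Lorentzian $\log(1+t^2)$. When $K=O(1)$ and $nd=O(N)$, the total time is nearly linear in $N$ as long as $L\Delta/\epsilon^2\le N^{1/3}$. On dense data with $n\ll p^2$, a decrease of $\epsilon^2/L$ then costs less than evaluating $\sqrt n$ sample gradients. To our knowledge, both bounds are new.

**Table 1.** The factor multiplying $L\Delta/\epsilon^2$, up to logarithms.

| Method | Regularizer | Dense $\pm1$ data | Same, $n=p$ |
|---|---|---|---|
| Coordinate descent; DPCD [16] (data dependence) | general for DPCD | $np$ | $n^2$ |
| Xu et al. [20] (Euclidean criterion) | general | $p^2\sqrt n$ | $n^{5/2}$ |
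| Theorem 1(a) | general | $p\sqrt n$ | $n^{3/2}$ |
| Theorem 1(b) | smooth, $K=O(1)$ | $(np)^{2/3}$ | $n^{4/3}$ |

Several ingredients are borrowed.

- The idea of damping a proximal coordinate step comes from [16]. Our damping acts like dry friction [1].
- Our estimator is recursive as in [14,12]. Zhou [21] also ties sampling and refreshing to path length.
- Sampling by squared entries with clipping appears in [9,5], and our exponential bound is in the style of Catoni [7].
- The sketch is CountSketch [8] with bit tests [10]. Premultiplying the data by a sketch and checking its answers exactly follows [3].

We add two things. The first is a damped step that allows all sampling work to be charged to objective decrease, for an arbitrary regularizer. The second is a way to replace full gradients by sketches: whenever the gradient is too spread out to sketch, a random coordinate step makes enough progress.

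Section 2 gives the algorithms. Section 3 proves Theorem 1, and also proves convergence to an exact stationary point under a Kurdyka–Łojasiewicz condition.

## 2. Algorithm

We first rescale. Put

$$a_{ji}=x_{ji}\sqrt{\beta/(nL)},\qquad \phi_j(z)=\frac{l(z\sqrt{nL/\beta},y_j)}{nL},\qquad r_i(t)=\frac{r(|t|)}{L}.$$

Then $F=\mathcal F/L=f+\sum_i r_i(\theta_i)$, where $f(\theta)=\sum_j\phi_j(a_j^T\theta)$. We also divide $\epsilon$ and $\Delta$ by $L$, so that $L\Delta/\epsilon^2$ becomes $\Delta/\epsilon^2$.

Let $A=(a_{ji})$ and $w_j(\theta)=\phi_j'(a_j^T\theta)$, so $\nabla f=A^Tw$. We have

$$\sum_j a_{ji}^2\le1,\qquad |w_j(\theta+h)-w_j(\theta)|\le|a_j^Th|. \tag{3}$$

Consequently $\|Ah\|_2\le\|h\|_1$ and

$$|f(\theta+h)-f(\theta)-\nabla f(\theta)^Th|\le\tfrac12\|h\|_1^2. \tag{4}$$

We fix

$$\eta=\epsilon/7,\qquad \Lambda=10+2\ln N,\qquad \lambda=2\Lambda/\eta,\qquad \chi(x)=\max\{-1,\min\{1,x\}\}.$$

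### 2.1. Certified coordinate steps

Let $\operatorname{prox}_i(v)=\arg\min_t\{\frac12(t-v)^2+r_i(t)\}$. This set is non-empty, and ties are broken by a fixed rule. A pair $(\theta,\sigma)$ is *certified* if $\theta_i\in\operatorname{prox}_i(\theta_i+\sigma_i)$ for all $i$. Equivalently,

$$r_i(\theta_i+h)\ge r_i(\theta_i)+\sigma_ih-\tfrac12h^2\qquad\text{for all }i\text{ and all }h\in\mathbb R. \tag{5}$$

Its *residual* is $g=\nabla f(\theta)+\sigma$. By (5), $g\in\hat\partial F(\theta)$.

All later changes to a certified pair use one operation.

> **Update$(i,u)$.** Set $v=\theta_i+\sigma_i-u$, choose $\theta_i^+\in\operatorname{prox}_i(v)$, and set $\sigma_i^+=v-\theta_i^+$.

The new pair is certified. Writing $\delta=\theta_i^+-\theta_i$, we have $\sigma_i^+-\sigma_i=-u-\delta$. The choice $u=g_i$ gives the ordinary proximal coordinate step.

### 2.2. Damped descent with sampled gradients

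The next routine works with an estimate $\hat g$ of the residual. Its clock $c$ measures the distance travelled. Each row $j$ has a *period* $P_j>0$, and all ratios of periods are powers of two. Let $\bar\theta$ be the point on entry. For each non-zero $a_{jk}$, a counter $b_{jk}$ estimates $a_{jk}(w_j(\theta)-w_j(\bar\theta))$.

**Algorithm 1 (Descend).** The input is a certified pair, an estimate $\hat g$, a budget $B>0$, and the periods. Set $c=0$, all $b_{jk}=0$, and $\kappa_j=\lambda^2P_j/\Lambda$.

While some $i$ has $|\hat g_i|>4\eta$, do the following.

1. Perform Update$(i,\hat g_i-3\eta\operatorname{sign}\hat g_i)$. Add $\sigma_i^+-\sigma_i$ to $\hat g_i$. Set $c'=c+|\delta|$.
2. If $c'\ge B$, return *long*.
3. *Sampling.* If $\delta\ne0$, draw independent $Q_j\sim\text{Poisson}(\pi_j)$ with $\pi_j=\kappa_ja_{ji}^2|\delta|$. For each row with $Q_j>0$, compute the change $\zeta_j$ of $w_j$ caused by this step. For each $k$ with $a_{jk}\ne0$, add
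$$Q_j\lambda^{-1}\chi(\lambda a_{jk}\zeta_j/\pi_j)$$
to both $b_{jk}$ and $\hat g_k$.
4. *Refreshing.* For each row with $\lfloor c'/P_j\rfloor>\lfloor c/P_j\rfloor$, reset every $b_{jk}$ to $a_{jk}(w_j(\theta)-w_j(\bar\theta))$, and change $\hat g_k$ by the same amount.
5. Set $c=c'$.

When the loop ends, return *idle*.

In *frozen mode*, we take $B=\eta$ and omit lines 3 and 4.

The implementation has constant overhead per operation.

- Indices to be inspected are held in a queue. It starts with the support of $\hat g$ in increasing order and receives every index whose estimate changes.
- In line 3, we draw the Poisson total and distribute it with an alias table for column $i$ [18]. This takes $O(1+\sum_jQ_j)$ time. All tables are built in $O(N)$ time.
- In line 4, we scan the non-empty groups of rows in order of increasing period and stop at the first group that is not due.
- Processing row $j$, including evaluation of $w_j$, takes $O(d_j)$ time.
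- A list of modified entries retains their old values and lets us clear the arrays after a call.

### 2.3. The main loop and the sampled round

The main loop has a parameter $W$ and a progress target $G=\eta^2N/W$.

**Algorithm 2 (Main loop).** First make one sweep over $i=1,\dots,p$. At each $i$, set $v=\theta_i-\nabla_if(\theta)$, replace $\theta_i$ by an element of $\operatorname{prox}_i(v)$, and set $\sigma_i=v-\theta_i$. Then repeat:

1. Run a *round* from the current pair with fresh randomness. Compute $F$ and $g$ exactly at the pair it returns.
2. If $F$ has not increased and $\|g\|_\infty<\epsilon$, output that pair.
3. Otherwise, adopt the pair if $F$ has decreased by at least $G$, and discard it if not.

A round *succeeds* if its pair is output or adopted. The algorithm does not need to know $\Delta$.

For Theorem 1(a), take $W=\min\{N,\rho\sqrt\Lambda\}$ and use the following round.

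**The sampled round.** Compute $\hat g=g$ exactly and call Descend with $B=\eta N/W$. If $W=N$, use frozen mode. Otherwise use

$$P_j=\frac{\eta\rho}{\sqrt\Lambda\,\bar d_j},\qquad \bar d_j=2^{\lceil\log_2d_j\rceil}. \tag{6}$$

Return the resulting pair if

$$F(\theta)\le F(\bar\theta)-\eta\|\theta-\bar\theta\|_1, \tag{7}$$

and return the input pair otherwise.

### 2.4. The sketched round

For Theorem 1(b), each $r_i'$ is $(K-1)$-Lipschitz. If $K^2n^2>Nd$, we use the sampled round. Otherwise, put

$$W=\min\{(KNnd)^{1/3},(KNn)^{1/2}\},\quad M=\max\{1,W/d\},\quad s=\frac{KN}{W},\quad q=\frac{N}{2pMW}. \tag{8}$$

The spread of the residual is measured by

$$\Phi(g)=\sum_i\min\{1,g_i^2/\eta^2\}.$$

Lemma 5 below gives a random sparse matrix $S$ and a decoder. When $\Phi(g)\le s$, the decoder lists the large entries of $g$ from $Sg$. Since $Sg=(SA^T)w+S\sigma$, this requires no pass over the data once $SA^T$ is stored.

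**Algorithm 3 (The sketched round).** Draw $S$ and compute $SA^T$, $S\sigma$ and $A\theta$. Keep the last two up to date. Repeat the following $256p$ times, and then return the current pair.

- With probability $1-q$, choose $i$ uniformly and perform Update$(i,g_i)$ with the exact $g_i$.
- With probability $q$, make an *attempt*:
  1. Draw $T=\lceil8\Lambda p/s\rceil$ independent uniform indices and compute their exact residuals. Abandon the attempt if the sample mean of $\min\{1,g_i^2/\eta^2\}$ exceeds $s/(2p)$.
  2. Decode $Sg$ and compute $g_i$ exactly for each listed index. Set $\hat g_i=g_i$ if $i$ is listed and $|g_i|>\eta$. Set $\hat g_i=0$ otherwise.
  3. Call Descend with $B=M\eta$. Use frozen mode if $M=1$, and $P_j=B$ for all $j$ otherwise. If the call returns *idle*, end the round and return the current pair.

## 3. Complexity and convergence

### 3.1. One coordinate step

**Lemma 1.** *Update$(i,u)$ satisfies*

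$$u\delta\le0,\qquad F(\theta^+)-F(\theta)\le(g_i-u)\delta.$$

*If $r_i'$ is $(K-1)$-Lipschitz, then $|\delta|\ge|u|/K$. In that case, the choice $u=g_i$ decreases $F$ by at least $g_i^2/(2K)$.*

**Proof.** Applying (5) to the old and the new pair gives

$$\sigma_i\delta-\tfrac12\delta^2\ \le\ r_i(\theta_i^+)-r_i(\theta_i)\ \le\ \sigma_i^+\delta+\tfrac12\delta^2=(\sigma_i-u)\delta-\tfrac12\delta^2 .$$

Comparing the two ends gives $u\delta\le0$. Adding (4) to the upper bound gives the second claim.

In the smooth case, (5) forces $\sigma_i=r_i'(\theta_i)$. Hence $|u|=|\delta+\sigma_i^+-\sigma_i|\le K|\delta|$. For $u=g_i$, the step $\delta$ minimizes

$$\nabla_if(\theta)h+\tfrac12h^2+r_i(\theta_i+h)-r_i(\theta_i).$$

This expression bounds the change of $F$ from above and is at most $g_ih+Kh^2/2$. Take $h=-g_i/K$. ∎

### 3.2. Accuracy and cost of damped descent

**Lemma 2.** *Suppose $\|\hat g-g\|_\infty\le\eta$ on entry to Descend, and let $P=\min_jP_j$. Outside an event of probability at most $2p\lceil B/P\rceil e^{-\Lambda}$, the following hold.*

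- *Every step decreases $F$ by at least $\eta|\delta|$.*
- *An idle return has $\|g\|_\infty\le6\eta$.*

*In frozen mode, both statements always hold.*

**Proof.** Define

$$E_k=\sum_j\big[b_{jk}-a_{jk}(w_j(\theta)-w_j(\bar\theta))\big].$$

At each test of the loop condition, $\hat g_k-g_k$ equals its initial value plus $E_k$.

Suppose that all $|E_k|\le\eta$ at these times. Then $\|\hat g-g\|_\infty\le2\eta$, which proves the claim about idle returns. The number $u$ in line 1 has the sign of $\hat g_i$, so Lemma 1 gives $\delta\operatorname{sign}\hat g_i=-|\delta|$. Therefore

$$F(\theta^+)-F(\theta)\le(g_i-\hat g_i)\delta-3\eta|\delta|\le-\eta|\delta|.$$

It remains to bound $E_k$. In frozen mode, (3) gives

$$|E_k|\le\|A(\theta-\bar\theta)\|_2\le c<\eta.$$

Otherwise, fix $k$ and an integer $m\ge0$ with $mP<B$. Since the period grids are nested, for each $j$ there is an interval $I_j=[\ell P_j,(\ell+1)P_j)$, with $\ell$ an integer, that contains $[mP,(m+1)P)$.

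Call row $j$ *active* in a step if $c'<B$, $\pi_j>0$, and both $c$ and $c'$ lie in $I_j$. This is determined before the Poisson draws of that step. For an active row, write $\xi_j=\lambda a_{jk}\zeta_j/\pi_j$. Define

$$Y_t=\sum_{\text{steps}\le t}\ \sum_{j\text{ active}}\big[Q_j\lambda^{-1}\chi(\xi_j)-a_{jk}\zeta_j\big],\qquad V_t=\sum_{\text{steps}\le t}\ \sum_{j\text{ active}}\pi_j\xi_j^2 .$$

Row $j$ has zero error when the clock enters $I_j$, either by initialization or by refreshing. It is not refreshed again while the clock stays in $I_j$. Also, $\pi_j=0$ implies $\zeta_j=0$. Hence $E_k=Y_t$ after every completed step $t$ whose clock value lies in $[mP,(m+1)P)$.

By (3), $|\zeta_j|\le|a_{ji}\delta|$, so

$$\pi_j\xi_j^2\le\frac{\lambda^2a_{jk}^2|\delta|}{\kappa_j}=\frac{\Lambda a_{jk}^2|\delta|}{P_j}.$$

The steps in which $j$ is active have total length at most $P_j$. Thus $V_t\le\Lambda\sum_ja_{jk}^2\le\Lambda$.

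For every real $x$, we have $e^{\chi(x)}\le1+x+x^2$. Since $\chi$ is odd, the Poisson generating function gives, conditionally on everything before the draws,

$$\mathbb E\,e^{\pm Q_j\chi(\xi_j)}=\exp\big(\pi_j(e^{\chi(\pm\xi_j)}-1)\big)\le\exp\big(\pm\lambda a_{jk}\zeta_j+\pi_j\xi_j^2\big).$$

So $\exp(\pm\lambda Y_t-V_t)$ are non-negative supermartingales starting at one. Since $\lambda\eta=2\Lambda$, their maximal inequality yields

$$\Pr\big(\sup_t|Y_t|>\eta\big)\le2e^{-\Lambda}.$$

A union bound over $k$ and $m$ finishes the proof. ∎

**Lemma 3.** *For any input estimate $\hat g$, accurate or not, the expected time of Descend is*

$$O\Big(1+\|\hat g\|_0+\frac B\eta+\frac{\Lambda B}{\eta^2}\max_jd_jP_j+B\sum_{j:P_j<B}\frac{d_j}{P_j}\Big).$$

*The last two terms are absent in frozen mode.*

**Proof.** The steps that reach line 3 have total length less than $B$. The conditional expected number of entries processed in line 3 is at most

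$$|\delta|\sum_j\kappa_ja_{ji}^2d_j\le|\delta|\max_j\kappa_jd_j .$$

The same bound covers the number of draws. Summing over steps and using $\kappa_j=4\Lambda P_j/\eta^2$ gives the fourth term.

Row $j$ is refreshed at most $B/P_j$ times, and never if $P_j\ge B$. This gives the fifth term.

We must also count the steps, which can be arbitrarily short. Just after line 1, the estimate at $i$ equals $3\eta\operatorname{sign}\hat g_i-\delta$, where $\hat g_i$ denotes its old value. By Lemma 1, its magnitude is $3\eta+|\delta|$. Consequently, each step at $i$ can be charged to a distinct event of one of three kinds:

- an initially non-zero $\hat g_i$;
- a modification of $\hat g_i$ in line 3 or 4;
- a previous step at $i$ with $|\delta|>\eta$.

There are at most $B/\eta$ events of the third kind, and the others have already been counted. ∎

### 3.3. General regularizers

**Lemma 4.** *Suppose that, from every certified pair, a round takes expected time at most $C$, where $C\ge N$, and succeeds with probability at least $1/2$. Then Algorithm 2 takes expected time*

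$$O\Big(C+\frac CN\cdot\frac{W\Delta}{\epsilon^2}\Big),$$

*and its output has the properties stated in Theorem 1.*

**Proof.** The initial sweep takes $O(N)$ time when $A\theta$ is maintained. It produces a certified pair. It does not increase $F$, by (4) and the minimality of each proximal step.

There are at most $\Delta/G$ adoptions and one output. Each round succeeds with conditional probability at least $1/2$, so the expected number of rounds is at most $2(1+\Delta/G)$. Each round, together with its check, has conditional expected cost $O(C)$. This proves the time bound and almost sure termination.

The final check guarantees stationarity and $F(\hat\theta)\le F(\theta^0)$. Adding (4) and (5) gives

$$F(\hat\theta+h)\ge F(\hat\theta)+g^Th-\|h\|_1^2,$$

which implies (2) after undoing the scaling. ∎

**Proof of Theorem 1(a).** If $W=N$, Lemma 3 bounds the cost of a sampled round by $O(N)$. Otherwise $W=\rho\sqrt\Lambda$, and (6) gives

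$$\frac B\eta\le N,\qquad \frac{\Lambda B}{\eta^2}\max_jd_jP_j\le N,\qquad B\sum_j\frac{d_j}{P_j}=\frac N{\rho^2}\sum_jd_j\bar d_j\le2N .$$

The expected cost is again $O(N)$. Moreover, $B/P\le2Nd/\rho^2\le2N$. The exceptional probability in Lemma 2 is therefore at most $4N^2e^{-\Lambda}<1/2$.

Outside that event, (7) holds. A long return decreases $F$ by at least $\eta B=G$, and an idle return has $\|g\|_\infty\le6\eta<\epsilon$. The round succeeds in either case. Apply Lemma 4 with $C=O(N)$. ∎

### 3.4. Smooth regularizers

We first give the sketch. The construction is standard [8,10], and we include the proof for the truncated quantity $\Phi$.

**Lemma 5.** *For $s\ge1$, there is a random matrix $S$ with $O(s\log^3N)$ rows and $O(\log^2N)$ non-zeros per column, together with a decoder, with the following properties.*

- *Given $Sg$, the decoder lists $O(s\log^2N)$ indices in $O(s\log^3N)$ time.*
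- *For each fixed $g$ with $\Phi(g)\le s$, the list contains all $i$ with $|g_i|>\eta$, except with probability at most $e^{-\Lambda}$.*

**Proof.** Let $\nu=\lceil\log_2(p+1)\rceil$. Give each index an independent random sign and an independent uniform bucket among $H=\lceil10\nu s\rceil$ buckets. For each bucket and each of the $\nu$ bit positions, keep two cells. They hold the signed sums of $g_i$ over the indices in that bucket whose bit is $0$ and $1$, respectively. The decoder forms one index per bucket by choosing, at each position, the cell of larger magnitude. It drops invalid indices.

Call $i$ *large* if $|g_i|>\eta$. There are at most $s$ large indices, and the remaining entries have squared norm at most $s\eta^2$.

Fix a large $i$. It shares its bucket with another large index with probability at most $s/H$. The contributions of the non-large entries to the $2\nu$ cells of its bucket have total second moment at most $\nu s\eta^2/H$. By Chebyshev's inequality, all these contributions have magnitude below $\eta/2$, except with probability at most $4\nu s/H$.

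If neither failure occurs, every bit of $i$ is decoded correctly. Thus $i$ is found with probability at least $1/2$. Stack $\lceil\log_2(pe^\Lambda)\rceil$ independent copies and take a union bound over $i$. ∎

**Proof of Theorem 1(b).** Suppose first that $K^2n^2>Nd$. Then $d<Kn$, and $\sqrt{Nd}$ is smaller than both $(KNnd)^{1/3}$ and $(KNn)^{1/2}$. Part (a) gives the result.

Assume now that $K^2n^2\le Nd$.

*Parameters.* If $d\le(KNn)^{1/2}$, then $W=(KNnd)^{1/3}\ge d$ and $M=W/d$. Otherwise $W=(KNn)^{1/2}<d$ and $M=1$. In both cases, $Kn\le\sqrt{Nd}\le N$ gives

$$Kn\le W,\qquad ns=MW\le N,\qquad Md=W\ \text{ if }M>1. \tag{9}$$

In particular, $s\ge1$ and $G\ge M\eta^2$. Since $N\le np$, we also have $q\le1/2$.

*Cost of a round.* Building $S$, $SA^T$ and $S\sigma$ costs $O(N\log^2N+ns\log^3N)$. A uniformly chosen column has $N/p$ non-zeros on average. The random coordinate steps therefore cost $O(N\log^2N)$ in total, in expectation.

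An attempt has four sources of expected cost.

- The test costs $O(TN/p)=O(\Lambda W+n)$.
- Forming $Sg$, decoding it, and checking and sorting the candidates cost $O(ns\log^3N)$.
- By Lemma 3, Descend costs $O(s\log^2N+M)$, plus $O(\Lambda M^2d)$ if $M>1$.
- Each step of Descend has $|u|>\eta$, hence $|\delta|>\eta/K$ by Lemma 1. There are at most $KM+1$ steps, so updating $A\theta$ and $S\sigma$ costs $O(KM(n+\log^2N))$.

By (9), the sum is $O(MW\log^3N)$, whether or not the sketch answers correctly. The expected number of attempts is at most $256pq=128N/(MW)$. A round thus costs $C=O(N\log^3N)$ in expectation.

*An ideal round.* The queries to the sketch depend on its earlier answers, so Lemma 5 cannot be applied to them directly. Consider an ideal round in which line 2 of an attempt always sets

$$\hat g_i=g_i\,\mathbf 1\{|g_i|>\eta\}.$$

It uses the same random choices as the real round, but it is independent of $S$. Define three bad events along the ideal round:

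1. A test passes while $\Phi(g)>s$.
2. At a passed test with $\Phi(g)\le s$, the decoder applied to $Sg$ misses a large index.
3. A call of Descend meets the exceptional event of Lemma 2.

For the first event, the sum of the $T$ sampled values has mean greater than $Ts/p\ge8\Lambda$. Passing requires less than half of this mean. By the Chernoff bound, the probability is at most $e^{-\Lambda}$ per attempt.

For the second, condition on the whole ideal round and apply Lemma 5. The probability is again at most $e^{-\Lambda}$ per attempt.

For the third, Lemma 2 gives at most $2pe^{-\Lambda}$ per attempt. The total probability of a bad event is therefore at most

$$256p(2+2p)e^{-\Lambda}\le1024e^{-10}<1/8 .$$

If neither of the first two events occurs, induction shows that the real and ideal rounds coincide. Indeed, exact checking of the candidates makes $\hat g$ identical in the two rounds, and the initial queue depends only on $\hat g$.

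*Progress of the ideal round.* Award credit $\min\{g_i^2,\eta^2\}/(2K)$ to a random coordinate step, and credit $M\eta^2$ to a call of Descend. Each award is at most $G$. At every iteration, the conditional expected credit is at least $G/(16p)$, as the following two cases show.

If $\Phi(g)\ge s/4$, the random coordinate step contributes

$$(1-q)\frac{\eta^2\Phi(g)}{2Kp}\ge\frac{\eta^2s}{16Kp}=\frac G{16p}.$$

If $\Phi(g)<s/4$, the test passes with probability at least $1/2$, by Markov's inequality. The attempt then contributes at least

$$\tfrac12qM\eta^2=\frac G{4p}.$$

Let $\tau$ be the first iteration at which the total credit reaches $G$ or Descend returns idle, with $\tau=\infty$ if neither happens. Put $\tau'=\min\{\tau,256p\}$. The credit at time $\tau'$ is at most $2G$. Summing the conditional expectations gives

$$\frac G{16p}\,\mathbb E\tau'\le2G.$$

Hence $\Pr(\tau>256p)\le1/8$.

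With probability at least $3/4$, therefore, no bad event occurs and $\tau\le256p$. On this event the two rounds coincide, and no step increases $F$. If a call returns idle, the returned pair has $\|g\|_\infty\le6\eta<\epsilon$. Otherwise all calls return long, and Lemmas 1 and 2 show that the decrease of $F$ is at least the total credit, hence at least $G$. The round succeeds in both cases, and Lemma 4 completes the proof. ∎

### 3.5. Global convergence as the precision increases

For fixed $\epsilon$, Theorem 1 gives finite termination from every initial solution. We can also let the precision increase. Run Algorithm 2 with sampled rounds and $\epsilon_t=2^{-t}$ for $t=1,2,\dots$. Start each stage after the first from the preceding output pair, omitting the initial sweep. Denote the outputs by $(\theta^t,\sigma^t)$.

Recall that $F$ has the *Kurdyka–Łojasiewicz (KL) property* at $\theta^*$ if there are a neighborhood $U$, a number $\bar H>0$, and a continuous concave function $\psi$ on $[0,\bar H)$ with the following properties. We have $\psi(0)=0$, the function $\psi$ is $C^1$ with $\psi'>0$ on $(0,\bar H)$, and

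$$\psi'(F(\theta)-F(\theta^*))\,\operatorname{dist}(0,\partial F(\theta))\ge1$$

whenever $\theta\in U$ and $0<F(\theta)-F(\theta^*)<\bar H$. Here $\partial F\supseteq\hat\partial F$ is the limiting subdifferential. The next proof adapts the standard argument of [2].

**Theorem 2.** *With probability one, all stages terminate and every cluster point $\theta^*$ of $(\theta^t)$ satisfies $0\in\hat\partial F(\theta^*)$. If there is a cluster point at which $F$ has the KL property, then the whole sequence converges to it and has finite length.*

**Proof.** Termination follows from Theorem 1. Along a subsequence tending to $\theta^*$, we have $\sigma^t\to-\nabla f(\theta^*)$. Inequality (5) with $h=\theta_i^*-\theta_i^t$, together with lower semicontinuity, gives $r_i(\theta_i^t)\to r_i(\theta_i^*)$ along this subsequence. These limits are finite because $F(\theta^t)\le F(\theta^0)$.

Passing to the limit in (5) shows that $(\theta^*,-\nabla f(\theta^*))$ is certified. Thus $\theta^*$ is stationary. By monotonicity, $H_t=F(\theta^t)-F(\theta^*)$ decreases to zero.

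Summing (7) over stage $t+1$, where $\eta=\epsilon_t/14$, gives

$$\|\theta^{t+1}-\theta^t\|_1\le14(H_t-H_{t+1})/\epsilon_t .$$

If some $H_t=0$, the sequence is constant from then on. Otherwise, when $\theta^t\in U$ and $H_t<\bar H$, the KL inequality gives $1/\epsilon_t\le\sqrt p\,\psi'(H_t)$. By concavity,

$$\|\theta^{t+1}-\theta^t\|_1\le14\sqrt p\,\big(\psi(H_t)-\psi(H_{t+1})\big).$$

Choose $t_0$ far enough along the subsequence that $H_{t_0}<\bar H$ and $U$ contains the closed $\ell_1$ ball of radius $14\sqrt p\,\psi(H_{t_0})$ about $\theta^{t_0}$. By induction, all later outputs stay in this ball. Their step lengths have a finite sum by telescoping, so the sequence converges to $\theta^*$. ∎

## 4. Conclusion

Damping bounds the distance travelled by the decrease of the objective, and this bound also pays for estimating gradients. For general decomposable regularizers, it replaces the factor $N$ in the complexity of DPCD by $\min\{N,\rho\sqrt{\log N}\}$. For smooth regularizers with $K=O(1)$ and data with $nd=O(N)$, sketching gives the factor $\tilde O(N^{2/3})$.

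The exponent of $\epsilon$ is unchanged, and we prove no matching lower bound. Part (a) gives no saving when one sample holds a constant fraction of all non-zeros, and part (b) excludes penalties with a kink at zero. Removing these two restrictions remains open. The results are theoretical, and we report no experiments.
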